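\documentclass[graybox]{svmult}
\usepackage{mathptmx}
\usepackage{amsfonts,amssymb,amsmath}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title*{Worst-case accuracy of biconvex continuation for the $\ell_2-\ell_0$ minimization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{Bechensteen, Blanc-F\'eraud and Aubert gave exact biconvex reformulations of the non-negative $\ell_2-\ell_0$ problems, and minimize them by repeatedly doubling a small penalty parameter. We determine, up to absolute constants, the worst-case ratio between the value found and the global minimum, in terms of a condition number $\kappa$. For the penalized problem the ratio is of order $\sqrt\kappa$. For the $k$-sparse constrained problem it is of order $\kappa^2$, where the upper bound assumes that no stage ends with a tie between the $k$th and $(k+1)$th largest entries. The main result is the example giving the $\kappa^2$ lower bound. It applies to every schedule that starts small enough and at most doubles the parameter at each stage, and to every inner solver that reaches a critical point along a path on which the cost stays below its initial value. On this example, the continuation does worse than thresholding its own starting point by a factor of order $\kappa$.}

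\section{Introduction}

Given a matrix $A\in\mathbb{R}^{M\times N}$ and a non-zero observation $d\in\mathbb{R}^M$, we look for a non-negative vector with few non-zero entries that makes $f(x)=\frac12\|Ax-d\|^2$ small. Sparsity can be given a price $\lambda>0$ or a budget $1\le k<N$:
\begin{align}
&\min_{x\ge0}\ G_{\ell_0}(x):=f(x)+\lambda\|x\|_0, \tag{P}\label{P}\\
&\min_{x\ge0}\ f(x)\quad\text{s.t. }\|x\|_0\le k. \tag{C}\label{C}
\end{align}
Building on \cite{YG}, Bechensteen, Blanc-F\'eraud and Aubert \cite{BBA} replace both problems by the minimization of the biconvex function
\begin{equation}\label{eq:G}
G_\rho(x,u)=f(x)+I(u)+\rho\langle\mathbf 1-u,x\rangle,\qquad x\ge0,\quad u\in[-1,1]^N.
\end{equation}
Here $I(u)=\lambda\|u\|_1$ for (\ref{P}), and $I$ is the indicator function of $\{\|u\|_1\le k\}$ for (\ref{C}). The reformulation is exact when $\rho>\sigma(A)\|d\|$, where $\sigma(A)$ is the spectral norm. Their algorithm starts from a small $\rho$, for which the problem is almost convex, and doubles $\rho$ until this threshold is reached. Each stage is initialized with the result of the previous one. They leave open how good the final point is. We ask how strong a guarantee can be added to their results, and whether a slower schedule or another inner solver would allow a better one. Three lines of work are related to this question.

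\textbf{Exact penalties}
Eliminating $u$ from (\ref{eq:G}) gives the capped-$\ell_1$ penalty for (\ref{P}) and the trimmed lasso for (\ref{C}). Their exactness is studied in \cite{SBA} and in \cite{BCM,ABN,YaG}. The work closest to ours is that of Amir, Basri and Nadler \cite{ABN}. They show that, above the threshold, every least squares fit with exactly $k$ non-zero coefficients is a local minimizer of the trimmed lasso objective. They also observe that their best solutions often come from small values of the parameter. These results do not say which local minimizer a continuation selects.

\textbf{Multi-stage and homotopy methods}
Recovery guarantees are known for iterated $\ell_1$ relaxations of concave penalties \cite{Z,ZZ} and for continuation in $\lambda$ \cite{JJL}. They assume a sparse signal and a noise that is small compared with the regularization. In the other direction, Zhang, Wainwright and Jordan \cite{ZWJ} construct bad local minimizers that trap local descent methods, for penalties that are separable. The trimmed lasso is not separable.

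\textbf{Bounds in terms of a condition number}
For arbitrary data, most guarantees enlarge the support. With a restricted condition number $\kappa$, the best $k$-sparse fit can be approached with $O(\kappa^2k)$ entries by Iterative Hard Thresholding (IHT) \cite{JTK}, and with $O(\kappa k)$ entries by the method of \cite{AS}; see also \cite{SSZ}. The exponent $1$ is optimal for polynomial-time algorithms under a form of the Small-Set Expansion Hypothesis \cite{LMW}. We keep $\lambda$ and $k$ fixed instead, and measure the ratio of objective values.

\textbf{Contribution}:
Let $\hat x$ be a global minimizer of the problem under consideration, and set
\begin{equation}\label{eq:kappa}
\alpha=\inf_{x\ge0,\ x\ne\hat x}\frac{\|A(x-\hat x)\|^2}{\|x-\hat x\|^2},\qquad \kappa=\frac{\sigma(A)^2}{\alpha}.
\end{equation}
We assume $\alpha>0$ throughout. This holds exactly when $\hat x$ is the only non-negative solution of $Ax=A\hat x$, which is possible for $M<N$. The number $\kappa$ is at most the condition number of $A^TA$.

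Section~\ref{sec:alg} describes the algorithm. In Section~\ref{sec:pen} we show that, for a small initial parameter, its worst-case ratio on (\ref{P}) is of order $\sqrt\kappa$ (Theorem~\ref{th:P}). In Section~\ref{sec:con} we show that the ratio on (\ref{C}) is $O(\kappa^2)$ for a small initial parameter and in the absence of ties (Theorem~\ref{th:Cup}). Our main result, Theorem~\ref{th:Clow}, is an example that attains this order for all sufficiently small initial parameters, all schedules no faster than doubling, and all descent methods in the sense of Definition~\ref{def:run}. To our knowledge, neither upper nor lower bounds on these ratios were known. The upper bounds start from the usual comparison inequality for $\ell_1$-regularized problems, as in \cite{SSZ,Z}. The new part is the control of the loss accumulated while $\rho$ grows.

\textbf{Notations}:
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $\sigma=\sigma(A)$, and $\mathbf 1$ is the vector of ones.
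\item $v^*$ is the optimal value of (\ref{P}) or (\ref{C}), according to the context.
\item $x_{(1)}\ge\dots\ge x_{(N)}$ are the sorted entries of $x\ge0$, and $T(x)=\sum_{i>k}x_{(i)}$.
\item $w=\mathbf 1-u$.
\item $F_\rho(x)=\min_uG_\rho(x,u)$. It equals $f(x)+\sum_i\min(\rho x_i,\lambda)$ for (\ref{P}), and $f(x)+\rho T(x)$ for (\ref{C}).
\item $(x,u)$ is a \emph{partial minimizer} of $G_\rho$ if $x$ minimizes $G_\rho(\cdot,u)$ and $u$ minimizes $G_\rho(x,\cdot)$. These are the critical points of $G_\rho$.
\end{itemize}

\section{The continuation algorithm}\label{sec:alg}

In \cite{BBA}, the first stage starts at $(0,0)$, and each stage is solved by Proximal Alternating Minimization (PAM):
$$
x^+=\argmin_{x'}\ G_\rho(x',u)+\frac{\|x'-x\|^2}{2\mu},\qquad
u^+=\argmin_{u'}\ G_\rho(x^+,u')+\frac{\|u'-u\|^2}{2\nu}.
$$
The step sizes $\mu,\nu$ may vary in a compact subset of $]0,\infty[$. Most of our results use only the following properties.

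\begin{definition}\label{def:run}
A \emph{schedule} is a sequence $0<\rho_0<\dots<\rho_\ell$ with $\rho_{t+1}\le2\rho_t$ and $\rho_\ell\ge\sigma\|d\|$. A \emph{run} is a schedule together with points $(x^t,u^t)$, $0\le t\le\ell$, such that:
\begin{enumerate}
\item $(x^t,u^t)$ is a partial minimizer of $G_{\rho_t}$, and $u^t\ge0$;
\item for $t\ge1$, there is a continuous path from $(x^{t-1},u^{t-1})$ to $(x^t,u^t)$ on which $G_{\rho_t}\le G_{\rho_t}(x^{t-1},u^{t-1})$.
\end{enumerate}
The output of the run is $x^\ell$. We write $F_t=F_{\rho_t}(x^t)=G_{\rho_t}(x^t,u^t)$.
\end{definition}

PAM, iterated to convergence at each stage, produces a run. Indeed, its iterates are bounded because $\alpha>0$, and bounded PAM sequences for a semialgebraic function of the form (\ref{eq:G}) converge to a critical point \cite{ABRS}. The $u$-step is the proximal map of a sign-invariant function at $u+\nu\rho x^+$, so it preserves $u\ge0$. Each step changes one block and does not increase $G_\rho$. By biconvexity, the polygonal line through the iterates, completed by its limit, is a path as required.

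\begin{lemma}\label{lem:basic}
Let $(x,u)$ be a partial minimizer of $G_\rho$. Then
\begin{align}
f(x)+\rho\langle w,x-\hat x\rangle+\frac\alpha2\|x-\hat x\|^2&\le f(\hat x),\label{eq:comp}\\
\rho^2\sum_{i:\,x_i>0}w_i^2&\le2\sigma^2f(x).\label{eq:grad}
\end{align}
If $\rho\ge\sigma\|d\|$, no index has both $x_i>0$ and $w_i=1$. Along a run,
\begin{equation}\label{eq:step}
F_{t+1}\le G_{\rho_{t+1}}(x^t,u^t)=F_t+(\rho_{t+1}-\rho_t)\langle w^t,x^t\rangle\le\frac{\rho_{t+1}}{\rho_t}F_t .
\end{equation}
\end{lemma}
\begin{proof}
Optimality in $x$ means that $\nabla f(x)+\rho w\ge0$, with equality where $x_i>0$. Expanding $f(\hat x)$ around $x$ and using (\ref{eq:kappa}) gives (\ref{eq:comp}). The bound $\|\nabla f(x)\|^2\le2\sigma^2f(x)$ gives (\ref{eq:grad}). If $x_i>0$ and $w_i=1$, then $f(x)<f(x)+\rho\langle w,x\rangle\le f(0)$, and (\ref{eq:grad}) yields $\rho<\sigma\|d\|$. Finally, (\ref{eq:step}) follows from Definition~\ref{def:run} and $\rho_t\langle w^t,x^t\rangle\le F_t$.
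\qed\end{proof}

In particular $F_t/\rho_t$ never increases. We will also use that every schedule satisfies
\begin{equation}\label{eq:tele}
\frac{\rho_{t+1}-\rho_t}{\rho_t^2}\le2\Big(\frac1{\rho_t}-\frac1{\rho_{t+1}}\Big).
\end{equation}

\section{The penalized form}\label{sec:pen}

\begin{theorem}[Penalized form]\label{th:P}
For problem (\ref{P}) we have:
\begin{enumerate}
\item Every run with $\rho_0\le\sqrt{\alpha\lambda}$ satisfies $G_{\ell_0}(x^\ell)\le10\sqrt\kappa\,v^*$.
\item For every integer $K\ge2$ there are $d$ and an invertible $A$, with $A^TA$ of condition number at most $K$, on which PAM started at $(0,0)$ gives $G_{\ell_0}(x^\ell)\ge\frac16\sqrt K\,v^*$, for every schedule and all step sizes.
\end{enumerate}
\end{theorem}

At a partial minimizer, $w\in[0,1]^N$, with $w_i=1$ if $\rho x_i<\lambda$ and $w_i=0$ if $\rho x_i>\lambda$. The proof needs one lemma, which covers the early stages.

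\begin{lemma}\label{lem:earlyP}
Let $(x,u)$ be a partial minimizer of $G_\rho$ and $s=\rho/\sqrt{\alpha\lambda}$. Then $F_\rho(x)\le\big(1+\max(s^2/2,s^4)\big)v^*$.
\end{lemma}
\begin{proof}
Index $i$ contributes $\rho w_i(x_i-\hat x_i)+\frac\alpha2(x_i-\hat x_i)^2$ to (\ref{eq:comp}). This is always at least $-\rho^2/(2\alpha)=-\lambda s^2/2$. If $\hat x_i=0$, it is at least $\rho x_i$ when $\rho x_i<\lambda$, and at least $\lambda/(2s^2)$ otherwise. Therefore
$$
F_\rho(x)\le\max(1,2s^2)\Big(f(\hat x)+\frac{s^2}2\lambda\|\hat x\|_0\Big)+\lambda\|\hat x\|_0,
$$
and we conclude with $2s^2\le1+s^4$.
\qed\end{proof}

We now prove Theorem~\ref{th:P}.

\begin{proof}
\emph{Part 1.} By Lemma~\ref{lem:basic}, no entry of $x^\ell$ lies in $]0,\lambda/\rho_\ell[$, so $G_{\ell_0}(x^\ell)=F_\ell$. Let $t_0$ be the last stage with $\rho_{t_0}\le\sqrt{\alpha\lambda}$. If $t_0=\ell$, Lemma~\ref{lem:earlyP} gives $F_\ell\le2v^*$. Otherwise $\rho_{t_0}>\frac12\sqrt{\alpha\lambda}$. By convexity, $1+\max(s^2/2,s^4)\le\frac94s$ on $[\frac12,1]$. Hence (\ref{eq:step}) gives
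\begin{equation}\label{eq:linP}
F_t\le\frac94\,\frac{\rho_t}{\sqrt{\alpha\lambda}}\,v^*\qquad(t\ge t_0).
\end{equation}
This suffices if $\rho_\ell\le\sigma\sqrt\lambda$. Otherwise, choose $t_1\ge t_0$ with $s:=\rho_{t_1}/(\sigma\sqrt\lambda)\in[1,2]$.

At any partial minimizer, $\sum_{w_i>0}(\rho x_i)^2\le\lambda(F_\rho(x)-f(x))$. The Cauchy--Schwarz inequality and (\ref{eq:grad}) thus give
$$
\rho\langle w,x\rangle\le\frac{\sigma\sqrt{2\lambda}}{\rho}\sqrt{f(x)\big(F_\rho(x)-f(x)\big)}\le\frac{\sigma\sqrt{2\lambda}}{2\rho}F_\rho(x).
$$
With (\ref{eq:step}) and (\ref{eq:tele}), we get $F_{t+1}\le F_t\exp\big(\sigma\sqrt{2\lambda}\,(\rho_t^{-1}-\rho_{t+1}^{-1})\big)$. Multiplying these inequalities from $t_1$ on and using (\ref{eq:linP}), we obtain $F_\ell\le\frac94se^{\sqrt2/s}\sqrt\kappa\,v^*$. The convex function $se^{\sqrt2/s}$ is less than $4.2$ on $[1,2]$, which proves part 1.

\emph{Part 2.} Let $N=K-1$ and $B=\sqrt{\lambda K}$. Choose a square $A$ with $A^TA=\mathrm{Id}+\mathbf 1\mathbf 1^T$, and $d$ with $A^Td=B\mathbf 1$. The minimizer of $G_\rho(\cdot,0)$ is $\xi_\rho\mathbf 1$, where $\xi_\rho=(B-\rho)_+/K$. From $(\xi\mathbf 1,0)$, the $x$-step leads to $\xi^+\mathbf 1$ with
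$$
\xi^+=\Big(\frac{B-\rho+\xi/\mu}{K+1/\mu}\Big)_+,
$$
which lies between $\xi$ and $\xi_\rho$. The $u$-step keeps $u=0$ if $\rho\xi^+<\lambda$. Now $2\rho\xi_\rho\le B^2/(2K)=\lambda/2$ for every $\rho$. By induction, $u=0$ at all times and $x^t=\xi_{\rho_t}\mathbf 1$. As $\rho_\ell\ge\|A^Td\|\ge B$, the output is $0$, with value $f(0)=\lambda(K-1)/2\ge\lambda K/4$.

Let $m=\lfloor\sqrt{K/2}\rfloor$. A vector with $m$ entries equal to $B/(m+1)$ and the others zero has $f\le B^2/(2m+2)$. Hence $v^*\le\lambda\sqrt{2K}$, and the ratio is at least $\sqrt K/(4\sqrt2)$.
\qed\end{proof}

\begin{remark}
The order $\sqrt\kappa$ is out of reach for IHT started at zero. Take a $2\times2$ matrix with unit columns of inner product $-\gamma\in\,]-1,0[$, and $A^Td=\sqrt\lambda\,\mathbf 1$. For step sizes at most $1$, IHT stays at $0$. Yet $f(0)=\lambda/(1-\gamma)$ and $v^*\le2\lambda$, so the ratio is at least $(\kappa+1)/4$.
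\end{remark}

\section{The constrained form}\label{sec:con}

\subsection{The upper bound}

We say that $x$ has a \emph{tie} if $x_{(k)}=x_{(k+1)}>0$.

\begin{theorem}[Constrained form, upper bound]\label{th:Cup}
Consider a run for (\ref{C}) in which no $x^t$ has a tie. If $\rho_0$ is small enough, depending on $A$, $d$ and $k$, then $\|x^\ell\|_0\le k$ and $f(x^\ell)\le51200\,\kappa^2v^*$.
\end{theorem}

The proof uses the function $\psi(\tau)=\sum_{i\le k}(\tau-\hat x_{(i)})_+^2$, which satisfies $\psi(c\tau)\ge c^2\psi(\tau)$ for $c\ge1$.

\begin{lemma}\label{lem:earlyC}
Let $(x,u)$ be a partial minimizer of $G_\rho$, with $u\ge0$ and without a tie. Then
\begin{align}
F_\rho(x)&\le v^*+\sum_i\Big(\rho\hat x_i-\frac\alpha4\hat x_i^2\Big)_+\le v^*+\frac\alpha{32}\,\psi\Big(\frac{8\rho}\alpha\Big),\label{eq:earlyC}\\
T(x)&\le\frac{2\sigma^2f(x)}{\rho^2}\,x_{(k)},\qquad \alpha\psi(x_{(k)})\le8\max(f(x),v^*).\label{eq:lateC}
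\end{align}
\end{lemma}
\begin{proof}
Let $S$ index the positive entries among the $k$ largest of $x$, and let $\hat S$ be the support of $\hat x$. Since there is no tie, $w=0$ on $S$ and $w=1$ on the other positive entries. We claim that $\|x-\hat x\|^2\ge\frac12\sum_{i\in\hat S\setminus S}\hat x_i^2$. This is clear if $|S|<k$, since $x$ then vanishes outside $S$. If $|S|=k$, match the indices $i\in\hat S\setminus S$ with distinct indices $i'\in S\setminus\hat S$. Then $x_{i'}\ge x_i$, so $(x_i-\hat x_i)^2+x_{i'}^2\ge\hat x_i^2/2$.

The claim and (\ref{eq:comp}) give the first inequality in (\ref{eq:earlyC}). The second follows from $8y(\tau-y)\le(2\tau-y)_+^2$ for $y\ge0$, with $\tau=4\rho/\alpha$.

By (\ref{eq:grad}), at most $2\sigma^2f(x)/\rho^2$ positive entries lie outside $S$, which bounds $T(x)$. Sorting two vectors does not increase their distance, so $\psi(x_{(k)})\le\|x-\hat x\|^2$. Finally, $\alpha\|x-\hat x\|^2\le(\sqrt{2f(x)}+\sqrt{2v^*})^2$.
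\qed\end{proof}

We now prove Theorem~\ref{th:Cup}.

\begin{proof}
By Lemma~\ref{lem:basic} and the absence of ties, $x^\ell$ is $k$-sparse, so $f(x^\ell)=F_\ell$. If $v^*=0$, the first inequality in (\ref{eq:earlyC}) gives $F_0=0$ for small $\rho_0$, and then $F_\ell=0$.

Let $v^*>0$. Choose $\theta>0$ with $\alpha\psi(\theta)=8v^*$, and assume $\rho_0\le\alpha\theta/8$. Put $s_t=\rho_t/(\alpha\theta)$ and $R_t=\max(1,F_t/v^*)$. At the last stage $t_0$ with $s_{t_0}\le1/8$, (\ref{eq:earlyC}) gives $R_{t_0}\le5/4$. We may assume $t_0<\ell$. Then $s_{t_0}>1/16$, and (\ref{eq:step}) gives $R_t\le20s_t$ for $t\ge t_0$. This suffices if $s_\ell\le320\kappa^2$. Otherwise, choose $t_1$ with $s:=s_{t_1}\in[320\kappa^2,640\kappa^2]$.

By (\ref{eq:lateC}), $\psi(x^t_{(k)})\le R_t\psi(\theta)$, hence $x^t_{(k)}\le\theta\sqrt{R_t}$. Combining (\ref{eq:step}), (\ref{eq:tele}) and (\ref{eq:lateC}), we get
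$$
R_{t+1}\le R_t+4\kappa R_t^{3/2}\big(s_t^{-1}-s_{t+1}^{-1}\big).
$$
Since $R\mapsto R^{-1/2}$ is convex and decreasing, $R_{t+1}^{-1/2}\ge R_t^{-1/2}-2\kappa(s_t^{-1}-s_{t+1}^{-1})$. Summing from $t_1$ on gives
$$
R_\ell^{-1/2}\ge(20s)^{-1/2}-2\kappa/s\ge\tfrac12(20s)^{-1/2}.
$$
Thus $R_\ell\le80s\le51200\,\kappa^2$.
\qed\end{proof}

\begin{remark}
A local minimizer of $G_\rho$ has no tie. Otherwise, moving a little of $u$ between two tied entries would give another local minimizer with the same $x$, and $\partial_if(x)=-\rho w_i$ cannot hold for both. Runs without ties therefore exist for every schedule: at each stage, minimize $G_{\rho_t}$ over the connected component of the sublevel set, within $\{u\ge0\}$, that contains the previous point. This component is compact and semialgebraic, hence path-connected.
\end{remark}

\begin{remark}
The assumption on ties cannot be dropped. Let $N=k+1$, $A=\mathrm{Id}$ and $d=(k+1,1,\dots,1)$. PAM preserves $u_1\ge u_2=\dots=u_N$, so $w_i\ge1/(k+1)$ for $i\ge2$. The last $k$ entries of the output are then zero, and the ratio is at least $k$ although $\kappa=1$. This failure comes from an unbroken symmetry. The next theorem also applies to solvers that break symmetries and return local minimizers.
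\end{remark}

\subsection{The lower bound}

\begin{theorem}[Constrained form, lower bound]\label{th:Clow}
There are absolute constants $\varepsilon,K_0>0$ with the following property. For every $K\ge K_0$ there is an instance of (\ref{C}) with $v^*>0$, $A$ invertible, and $A^TA$ of condition number at most $K$, on which every run with sufficiently small $\rho_0$ outputs a $k$-sparse vector with
$$
f(x^\ell)\ge\varepsilon K^2\,v^*.
$$
\end{theorem}

We first describe the instance. Let $a$ be a large integer, let $J>a$ be an integer, and let $g\in[4,5]$. For $a-1\le j\le J$ put
$$
n_j=\lceil g^{j^2}\rceil,\qquad m_j=1-\frac1j,\qquad \delta_j=\frac1{5j(j+1)},\qquad c_j=m_j+4\delta_j .
$$
Put also $n_{J+1}=8n_J$, $m_{J+1}=2$, and $r_j=4^j/n_{j-1}^2$ for $a\le j\le J$. For $a\le j\le J$ we have
\begin{equation}\label{eq:scales}
c_j<1,\qquad c_j+\delta_j\le m_{j+1},\qquad \frac{n_{j-1}}{n_j}=O(16^{-j}),\qquad r_j=g^{-2j^2+O(j)}.
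\end{equation}
The constants in $O(\cdot)$ never depend on $a$, $J$, $g$ or $j$. The proofs use finitely many inequalities that hold for all large $j$, typically between an exponentially small term and $\delta_j$. We fix $a$ so that they hold for all $j\ge a$.

The coordinates are divided into blocks $P_j$ and $Q_j$, $a\le j\le J+1$, each with $n_j$ elements. We set $k=\sum_{j=a}^{J+1}n_j$, so that $N=2k$. Block indices always lie in this range. For $x\in\mathbb{R}^N$, let $\bar x$ be obtained by averaging $x$ on each block. Let $p_j$ be the \emph{sum} of $x$ on $P_j$, and $b_j$ the \emph{mean} of $x$ on $Q_j$, with $b_{a-1}=0$. Define
$$
z_j=n_j(b_j-b_{j-1}),\qquad e_a=p_a-m_a,\qquad e_j=p_j-m_j\Big(1-\frac{z_{j-1}}{c_{j-1}}\Big)\quad(j>a),
$$
and
\begin{equation}\label{eq:f}
\begin{split}
2f(x)={}&\|x-\bar x\|^2+r_ae_a^2+\sum_{j=a+1}^{J+1}g^{-j^2}e_j^2+\sum_{j=a}^{J-1}2^j(b_j-b_{j-1})^2\\
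&+\Big(b_J-b_{J-1}-\frac{c_J}{n_J}\Big)^2+n_J(b_{J+1}-b_J)^2 .
\end{split}
\end{equation}
This quadratic function vanishes at a single point $x^\circ\ge0$. It is constant on blocks, with
$$
p_j=m_j\ \ (j\le J),\qquad p_{J+1}=0,\qquad b_j=0\ \ (j<J),\qquad b_J=b_{J+1}=c_J/n_J .
$$
Hence $f(x)=\frac12\|Ax-d\|^2$, where $A$ is the square root of the Hessian and $d=Ax^\circ$. Since $\|x^\circ\|_0>k$, we have $v^*>0$. The vector that is constant on blocks with $p_j=m_j$ and $b_j=0$ for all $j$ is $k$-sparse, so
\begin{equation}\label{eq:vstar}
v^*\le\frac1{2n_J^2}.
\end{equation}

The good solution thus lives on the blocks $P_j$, and the blocks $Q_j$ are decoys. At $x^\circ$, two decoy blocks stand just above $P_J$, so the penalty acts on $P_J$. The term $e_J$ works as a lever: pushing $P_J$ down to zero lifts all $Q_i$ with $i\ge J-1$ just above $P_{J-1}$. The penalty then acts on $P_{J-1}$, whose entries are much larger but have almost the same sum. This repeats down to $P_a$. Throughout, $T(x)$ stays close to $1$, so the cost keeps growing in proportion to $\rho$.

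To make this precise, define for $a\le j\le J$
$$
\mathcal L_j=\bigcup_{i\ge j}P_i,\qquad \mathcal H_j=\bigcup_{i\ge j}Q_i\ \cup\ \bigcup_{i<j}P_i,\qquad \pi_j(x)=\sum_{i\ge j}p_i .
$$
Note that $|\mathcal H_j|=k$. We say that $(x,\rho)$ is \emph{in phase $j$} if
$$
\pi_j(x)<m_j+2\delta_j\qquad\text{and}\qquad F_\rho(x)\le\rho\,(m_j+\delta_j).
$$
The proof of Theorem~\ref{th:Clow} rests on four lemmas. Together they show that a run cannot leave phase $j$ while $\rho\le2r_j$, that it enters phase $j-1$ once $\rho\ge r_j$, and that it stops moving at the end of phase $a$. Two auxiliary estimates, Lemmas~\ref{lem:est} and~\ref{lem:cond}, are proved in the Appendix.

\begin{lemma}\label{lem:stay}
In a run, if $(x^{t-1},\rho_{t-1})$ is in phase $j$ and $\rho_t\le2r_j$, then $(x^t,\rho_t)$ is in phase $j$.
\end{lemma}
\begin{proof}
By (\ref{eq:step}), $F_{\rho_t}\le\rho_t(m_j+\delta_j)$ along the path of Definition~\ref{def:run}. On this path we thus have $f\le2r_j$ and $T\le m_j+\delta_j$. At a point of the path with $\pi_j=m_j+2\delta_j$, Lemma~\ref{lem:est}(4) would give $T\ge m_j+2\delta_j-O(4^{-j})$, a contradiction. By continuity, $\pi_j$ stays below $m_j+2\delta_j$.
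\qed\end{proof}

\begin{lemma}\label{lem:weights}
Let $(x,u)$ be a partial minimizer of $G_\rho$ with $u\ge0$, $\rho\le2r_j$, and $(x,\rho)$ in phase $j$. Then $\|x-\bar x\|_\infty\le\rho$, $x>0$ on $\mathcal H_j$, $w=1$ on $\mathcal L_j$, and $\sum_{l\notin\mathcal L_j}w_l=\sum_{i<j}n_i$.
\end{lemma}
\begin{proof}
Let $l,l'$ belong to the same block, with $x_l>x_{l'}$. By (\ref{eq:f}) and optimality in $x$,
$$
x_l-x_{l'}=\partial_lf(x)-\partial_{l'}f(x)\le\rho(w_{l'}-w_l)\le\rho .
$$
This proves the first claim. By (\ref{eq:scales}), $\rho<\delta_j/(2n_j)$. Lemma~\ref{lem:est}(3) then shows that the $k$ entries on $\mathcal H_j$ are strictly larger than all entries on $\mathcal L_j$, and in particular positive. Since $u$ maximizes $\langle u,x\rangle$, it vanishes on $\mathcal L_j$ and has sum $k$. Hence $\sum_lw_l=N-k=k$, and the last claim follows by subtracting $|\mathcal L_j|$.
\qed\end{proof}

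\begin{lemma}\label{lem:advance}
Under the assumptions of Lemma~\ref{lem:weights}, if $j>a$ and $\rho\ge r_j$, then $(x,\rho)$ is in phase $j-1$.
\end{lemma}
\begin{proof}
Let $y\ge0$ be the vector, constant on blocks, with $p_i(y)=m_i$ for $i<j$, $p_i(y)=0$ for $i\ge j$, $z_i(y)=c_i$ for $j-1\le i\le J$, and all other $z_i(y)=0$. All $e_i(y)$ vanish, so
$$
2f(y)=\sum_{i=j-1}^{J-1}\frac{2^ic_i^2}{n_i^2}=O(2^{-j})\,\rho .
$$
Since $x$ minimizes $G_\rho(\cdot,u)$, we have $f(x)/\rho\le\langle w,y-x\rangle+O(2^{-j})$. In what follows, $p_i,b_i,z_i,e_i$ refer to $x$. Put $\Delta=(c_{j-1}-n_{j-1}b_{j-1})_+\le1$. We split the inner product into four parts, and use Lemmas~\ref{lem:weights} and~\ref{lem:est}.
\begin{itemize}
\item The set $\mathcal L_j$ contributes $-\pi_j(x)$.
\item The blocks $P_i$, $i<j$, contribute at most $\sum_{i<j}(|p_i-m_i|+n_i\rho)=O(4^{-j})$.
\item The blocks $Q_i$, $i\le j-2$, contribute at most $0$, since $y$ vanishes there.
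\item On the blocks $Q_i$, $i\ge j-1$, we have $y_l\le c_{j-1}/n_{j-1}+2/n_j$ and $x_l\ge b_{j-1}-\rho$. The weights on these blocks sum to at most $n_{j-1}(1+O(16^{-j}))$. They contribute at most $\Delta+O(16^{-j})$.
\end{itemize}
Therefore
\begin{equation}\label{eq:lever}
f(x)/\rho+\pi_j(x)\le\Delta+O(2^{-j}).
\end{equation}
On the other hand, $z_{j-1}\le n_{j-1}b_{j-1}$ and $p_j\ge0$. The definition of $e_j$ thus gives
$$
\pi_j(x)\ge p_j\ge\frac{m_j}{c_{j-1}}\Delta-|e_j|\ge(1+\delta_{j-1})\Delta-O(4^{-j}).
$$
Comparing with (\ref{eq:lever}), we find $\Delta=O(j^22^{-j})$, and then $f(x)/\rho+\pi_j(x)=O(j^22^{-j})$. By Lemma~\ref{lem:est}(1),
$$
f(x)/\rho+\pi_{j-1}(x)+\sum_{i\le j-2}n_ib_i\le m_{j-1}+O(j^22^{-j})\le m_{j-1}+\delta_{j-1}.
$$
The last two terms on the left add up $N-k$ entries of $x$, so their sum is at least $T(x)$. Both conditions of phase $j-1$ follow.
\qed\end{proof}

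\begin{lemma}\label{lem:lock}
In a run, if $(x^t,\rho_t)$ is in phase $a$ and $r_a\le\rho_t\le2r_a$, then $x^t$ vanishes on all blocks $P_i$, and $x^\ell=x^t$.
\end{lemma}
\begin{proof}
Write $x=x^t$ and $\rho=\rho_t$. By Lemma~\ref{lem:weights}, $w=1$ on all $P_i$, while $w=0$ and $x>0$ on all $Q_i$. So $x$ is the unique minimizer of $f+\rho\pi_a$ on the non-negative orthant. It is constant on blocks, by (\ref{eq:f}). The derivative of $f+\rho\pi_a$ with respect to $p_a$ is $r_a(p_a-m_a)+\rho>0$, so $p_a=0$.

Suppose that $p_i>0$ for some $i>a$. Optimality in $p_i$ gives $e_i<0$, hence $z_{i-1}<c_{i-1}<1$. Raise all $b_h$ with $h\ge i-1$ by $s/n_{i-1}$, and lower $p_i$ by $sm_i/c_{i-1}\ge s$. This is feasible for small $s>0$. In (\ref{eq:f}), only the square of $b_{i-1}-b_{i-2}$ changes, or its shifted version if $i=J+1$. The derivative of $f$ at $s=0$ is therefore at most $2^{i-1}/n_{i-1}^2<r_a\le\rho$. This contradicts optimality, so all $p_i$ vanish.

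Near $x$ we have $T=\pi_a$. Hence, for $\rho'\ge\rho$ and $x'\ne x$ near $x$, we have $F_{\rho'}(x')\ge F_\rho(x')>f(x)$. The next stage starts at the value $f(x)$, and $x$ is an isolated point of $\{F_{\rho'}\le f(x)\}$. So the path of Definition~\ref{def:run} cannot move $x$. The same holds at all later stages.
\qed\end{proof}

We can now prove Theorem~\ref{th:Clow}.

\begin{proof}
Optimality of $x^0$ gives $f(x^0)\le\rho_0\langle w^0,x^\circ-x^0\rangle\le\rho_0\sqrt N\|x^0-x^\circ\|$. Since $A$ is invertible, $x^0\to x^\circ$ and $f(x^0)/\rho_0\to0$ as $\rho_0\to0$, uniformly over all runs. Moreover $T(x^\circ)\le\pi_J(x^\circ)=m_J$. So, for $\rho_0$ small enough, $\rho_0<r_J$ and $(x^0,\rho_0)$ is in phase $J$.

We have $2r_j<r_{j-1}$ for $j>a$. Also $\sigma\ge1$, so $\rho_\ell\ge\sqrt{2f(0)}\ge m_a\sqrt{r_a}>2r_a$. The schedule therefore visits the disjoint intervals $[r_j,2r_j]$ for $j=J,J-1,\dots,a$, in this order. By Lemmas~\ref{lem:stay} and~\ref{lem:advance} and induction, the run is in phase $j$ at its first visit to $[r_j,2r_j]$. By Lemma~\ref{lem:lock}, the output is $k$-sparse and has $p_a=0$. With (\ref{eq:f}) and (\ref{eq:vstar}),
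$$
f(x^\ell)\ge\tfrac12r_am_a^2\ge r_am_a^2\,n_J^2\,v^* .
$$
By Lemma~\ref{lem:cond}, the condition number of $A^TA$ is at most $C_1g^{J^2}$ for an absolute constant $C_1$. The intervals $[4^{J^2},5^{J^2}]$, $J>a$, cover a half-line. For $K$ large, we can thus choose $J$ and $g$ with $C_1g^{J^2}=K$. Then $n_J\ge K/C_1$. Since $a$ is fixed, $r_am_a^2$ is bounded below by a positive absolute constant.
\qed\end{proof}

\begin{remark}\label{rem:thresh}
A standard argument shows that plain thresholding does better. Let $x^\circ$ minimize $f$ on the orthant, and let $x'$ keep its $k$ largest entries. Then $\|x'-x^\circ\|\le\|\hat x-x^\circ\|$, and optimality of $x^\circ$ gives
$$
f(x')\le f(x^\circ)+\frac{\sigma^2}2\|x'-x^\circ\|^2,\qquad v^*\ge f(x^\circ)+\frac\alpha2\|\hat x-x^\circ\|^2 .
$$
Hence $f(x')\le\kappa v^*$. In Theorem~\ref{th:Clow}, $x^\circ$ is the limit of the first stage as $\rho_0\to0$. The continuation ends with a value at least $\varepsilon K$ times that of $x'$.
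\end{remark}

\begin{remark}
In Theorem~\ref{th:Clow}, any prescribed $\rho_0$ becomes small enough when $d$ is multiplied by a large constant, since $x$ and $\rho$ scale with $d$. Both lower bounds also hold for full rank matrices with $M<N$ and $\kappa\le K$, which is the setting of \cite{BBA}. It suffices to append to $A$ the $1\times2$ diagonal block $(\sigma/\sqrt2,\ \sigma/\sqrt2)$, with observation $0$. The two new entries of $x$ vanish at every partial minimizer. For (\ref{C}), deleting them from a run gives a run of the original instance. For (\ref{P}), PAM never moves them from zero.
\end{remark}

\section{Conclusion}

The two reformulations of \cite{BBA} have the same exactness threshold and are minimized by the same algorithm, but their worst-case behavior is very different. From a small initial parameter, the penalized form has a ratio of order $\sqrt\kappa$. The constrained form, without ties, has a ratio of order $\kappa^2$. The exponent $2$ cannot be lowered by starting lower, by increasing the parameter more slowly, or by replacing PAM with another descent method. It drops to $1$ if the output is compared with the thresholded non-negative least squares solution (Remark~\ref{rem:thresh}).

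We have not optimized the constants, and $\varepsilon$ in Theorem~\ref{th:Clow} is very small. The example also relies on specially designed correlations between the columns. It would be interesting to know whether the same mechanism can occur for the convolution matrices of localization microscopy.

\section*{Appendix}

We prove here the two estimates on the function (\ref{eq:f}) that were used for Theorem~\ref{th:Clow}.

\begin{lemma}\label{lem:est}
Let $a\le j\le J$, and let $x\ge0$ satisfy $f(x)\le2r_j$ and $\pi_j(x)\le m_j+2\delta_j$. Then:
\begin{enumerate}
\item[(1)] if $j>a$, then $|e_j|+\sum_{i<j}|p_i-m_i|+\sum_{i\le j-2}n_ib_i=O(4^{-j})$;
\item[(2)] $b_i\ge b_{j-1}$ for all $i\ge j$;
\item[(3)] there is $h\ge0$ such that $\bar x\le h$ on $\mathcal L_j$ and $\bar x\ge h+\delta_j/n_j$ on $\mathcal H_j$;
\item[(4)] $T(x)\ge\pi_j(x)-O(4^{-j})$.
\end{enumerate}
\end{lemma}
\begin{proof}
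The right-hand side of (\ref{eq:f}) is at most $4r_j$. Thus
\begin{equation}\label{eq:e}
|e_i|\le2\sqrt{r_j}\,g^{i^2/2}\quad(i>a),\qquad\text{and so}\qquad\sum_{a<i\le j+1}|e_i|\le g^{-j^2/2+O(j)}=O(4^{-j}).
\end{equation}

(1) For $j>a$ we have $|e_a|\le2\sqrt{r_j/r_a}\le2\sqrt{r_j/r_{j-1}}=O(16^{-j})$. By the Cauchy--Schwarz inequality, $\sum_{i<J}|b_i-b_{i-1}|\le2\sqrt{r_j}=2^{j+1}/n_{j-1}$. Hence
$$
\sum_{i\le j-2}\big(n_ib_i+|z_i|\big)=O\big(2^jn_{j-2}/n_{j-1}\big)=O(8^{-j}).
$$
It remains to use (\ref{eq:e}) and $|p_i-m_i|\le|e_i|+3|z_{i-1}|$ for $i>a$.

(2) For $j\le i\le J$, the definition of $e_{i+1}$ and $c_i\le m_{i+1}$ give
\begin{equation}\label{eq:z}
z_i\ge c_i\Big(1-\frac{p_{i+1}}{m_{i+1}}\Big)-|e_{i+1}| .
\end{equation}
Since $p_j+p_{j+1}\le m_j+2\delta_j$, the case $i=j$ yields
\begin{equation}\label{eq:zj}
z_j\ge c_j-p_{j+1}-|e_{j+1}|\ge p_j+2\delta_j-O(4^{-j}).
\end{equation}
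For $j<i\le J$ we have $p_{i+1}\le m_{i+1}$. So (\ref{eq:e}) and (\ref{eq:z}) give $b_i-b_{i-1}\ge-2\sqrt{r_j}\,g^{(i+1)^2/2-i^2}$. Also $b_{J+1}-b_J\ge-2\sqrt{r_j/n_J}$. These losses add up to at most $g^{-3j^2/2+O(j)}=O(4^{-j})/n_j$. Therefore
\begin{equation}\label{eq:b}
n_j(b_i-b_{j-1})\ge z_j-O(4^{-j})\qquad(i\ge j),
\end{equation}
and the right-hand side is positive by (\ref{eq:zj}).

(3) Let $h=\max(p_j/n_j,1/n_{j+1})\le1/n_j$. Since $\pi_j(x)<1$, we have $\bar x\le h$ on $\mathcal L_j$. On $P_i$ with $i<j$, part (1) gives $\bar x\ge1/(2n_{j-1})\ge2/n_j$. For the blocks $Q_i$ with $i\ge j$, by (\ref{eq:b}) and $b_{j-1}\ge0$, it is enough to show that $z_j\ge n_jh+2\delta_j-O(4^{-j})$. If $j<J$, this follows from (\ref{eq:zj}) and $n_j/n_{j+1}=O(16^{-j})$. If $j=J$, then $n_Jh=\max(p_J,1/8)$. We use (\ref{eq:zj}) together with $z_J\ge c_J/2-O(4^{-J})$, which follows from (\ref{eq:z}) because $m_{J+1}=2$.

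(4) Put $\gamma=\delta_j/(2n_j)$ and $h'=h+\gamma$. Since $|\mathcal H_j|=k$ and $x\ge0$,
$$
T(x)\ge\sum_l\min(x_l,h')-kh'\ge\pi_j(x)-\sum_{l\in\mathcal L_j}(x_l-h')_+-\sum_{l\in\mathcal H_j}(h'-x_l)_+ .
$$
By (3), each positive part is at most $(|x_l-\bar x_l|-\gamma)_+\le(x_l-\bar x_l)^2/(4\gamma)$. Their total is at most $r_j/\gamma=2r_jn_j/\delta_j=O(4^{-j})$.
\qed\end{proof}

\begin{lemma}\label{lem:cond}
There is an absolute constant $C$ such that $\|x\|^2/(Cn_J)\le\|Ax\|^2\le C\|x\|^2$ for all $x\in\mathbb{R}^N$.
\end{lemma}
\begin{proof}
The quantity $\|Ax\|^2$ is the right-hand side of (\ref{eq:f}) with the constants inside the squares removed. In particular, $e_a$ is replaced by $e'_a=p_a$, and $e_j$ by $e'_j=p_j+(m_j/c_{j-1})z_{j-1}$, where $m_j/c_{j-1}\le3$. Moreover,
$$
\|x\|^2=\|x-\bar x\|^2+\sum_j\frac{p_j^2}{n_j}+\sum_jn_jb_j^2 .
$$

For the upper bound, the weight of $(e'_j)^2$ is at most $2/n_j$. Since $2(j-1)^2-j^2=(j-2)^2-2$, we have $g^{-j^2}n_{j-1}^2\le n_{j-2}$, and so
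$$
g^{-j^2}z_{j-1}^2\le2n_{j-1}b_{j-1}^2+2n_{j-2}b_{j-2}^2 .
$$
Finally, the weight of $(b_j-b_{j-1})^2$ is at most $n_{j-1}$ for every $j$. Summing these estimates gives $\|Ax\|^2\le C\|x\|^2$.

For the lower bound, let $D=\sum_j|b_j-b_{j-1}|$. The inverse weights of these increments sum to at most $2$, so $D^2\le2\|Ax\|^2$. Hence $\sum_jn_jb_j^2\le kD^2\le20n_J\|Ax\|^2$. Next, the weight of $(e'_j)^2$ is at least $1/(n_Jn_j)$ for every $j$, so
$$
\sum_j\frac{p_j^2}{n_j}\le2\sum_j\frac{(e'_j)^2}{n_j}+18\sum_{j>a}\frac{z_{j-1}^2}{n_j}\le2n_J\|Ax\|^2+18n_JD^2\le38n_J\|Ax\|^2 .
$$
Together with $\|x-\bar x\|^2\le\|Ax\|^2$, this completes the proof.
\qed\end{proof}

\end{document}
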